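# Conditional $C_p$ criteria for nested marginal structural models: a sharp boundary for the regret in the isotropic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nested marginal structural models fitted by inverse probability weighting, we ask how much of the expectation in the mean squared error a model selection criterion can dispense with. We work in the Gaussian limit experiment and assume correct models for the propensity score and the outcome regression. The chance imbalance of the confounders is then observed as the difference between the weighted and the doubly robust estimators. Regret is measured against an oracle that minimizes the conditional mean squared error given a fraction $c$ of the sample.

For isotropic covariance matrices we obtain an exact answer in terms of the ratio $\omega$ of the imbalance variance to the efficient variance. The minimax regret among $p+1$ models is $o(\sqrt p)$ if and only if $\omega^3-6\omega^2-30\omega-32\ge0$ and $c$ is at most an explicit constant $c_*(\omega)$. Otherwise it is of order $\sqrt p$. When both inequalities are strict, a randomized $C_p$-type criterion has regret bounded uniformly in $p$ and in the true structure. No criterion based on the weighted estimator alone has this property. Under eigenvalue conditions, we also give regret bounds for general covariance matrices.

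## 1. Introduction

A marginal structural model (Robins et al. 2000) describes the mean of a potential outcome as a function of the treatment. It is usually fitted by inverse probability weighting (Robins et al. 1994) or by doubly robust estimation (Bang and Robins 2005). A typical example is a polynomial dose–response curve whose order $m\in\{0,\dots,p\}$ must be selected. Platt et al. (2013) proposed the criterion $\mathrm{QIC}_w$ for this purpose. Baba and Ninomiya (2016) corrected its penalty to obtain an asymptotically unbiased criterion $\mathrm wC_p$, and Baba and Ninomiya (2021) developed a doubly robust AIC-type criterion.

These criteria estimate an average over repeated samples, whereas the analyst incurs the error of the sample at hand (Efron 1986). Baba and Ninomiya (2016, Section 6.1) therefore proposed replacing the expectation by a conditional expectation that retains as much of the data as possible. They reported a numerical gain from conditioning on treatment frequencies and left the general problem open. How far can such conditioning go, and what can it gain?

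In ordinary regression, $C_p$ is efficient to first order (Shibata 1981, Li 1987). For nested models, its excess over the best risk is at most of the order of the square root of that risk (Kneip 1994; see Cauchois et al. 2021 for general finite families). Logarithmic remainders (Leung and Barron 2006, Chernousova et al. 2013) and a constant remainder (Bellec and Yang 2020) have been obtained by averaging the fits, so that no single model is selected. Hall and Johnstone (1992) studied the limits of tracking the realized error in smoothing.

Weighted estimation has an extra feature: part of its error comes from chance imbalance in the confounders, and this part can be observed. Let $\omega$ be the ratio of its variance to that of the remaining error. Consider an oracle that knows the truth and minimizes the conditional mean squared error given a fraction $c$ of the sample. In the Gaussian limit experiment with isotropic covariance matrices, we prove that this oracle can be matched up to $o(\sqrt p)$ exactly when
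$$
\omega\ge\omega_*\approx9.509\qquad\text{and}\qquad c\le c_*(\omega).
$$
Here $c_*(\omega_*)\approx0.639$, and $c_*(\omega)\to1$ as $\omega\to\infty$. When both inequalities are strict, a randomized rule that reports a single model matches the oracle up to a constant. The lower bound covers every selection rule, and hence every possible way of conditioning.

Section 2 gives the model and its Gaussian limit. Section 3 introduces a family of criteria, treats the realized error, derives the boundary above, and gives a bound for general covariance matrices. Section 4 contains examples, and Section 5 discusses the scope of the results.

## 2. Preliminary

### 2.1 Model and assumptions

For $h=1,\dots,H$, let $y^{(h)}$ be a scalar potential outcome and $t^{(h)}$ the indicator of treatment $h$. Let $z$ be the covariate vector and $e^{(h)}=\mathrm P(t^{(h)}=1\mid z)$ the propensity score. We assume $y^{(h)}\perp t^{(h)}\mid z$. For $N$ independent and identically distributed units, we observe $z$, the treatment, and the outcome under that treatment.

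The regressors form a row vector $X^{(h)}$, which may depend on $z$. It consists of a block common to all candidates and $p$ optional components, of which model $m$ uses the first $m$. After Gram–Schmidt orthogonalization, $\mathrm E\sum_hX^{(h)\top}X^{(h)}=I$. Outcomes and regressors are bounded, and the propensity scores are bounded away from zero.

Let $\beta$ minimize $\mathrm E\sum_h(y^{(h)}-X^{(h)}\beta)^2$, and let $\beta_1,\dots,\beta_p$ be its optional components. As in Claeskens and Hjort (2003), we fix a reference law at which these components vanish. We consider contiguous laws, specified in Appendix A, for which $\sqrt N(\beta_1,\dots,\beta_p)\to\theta$. The vector $\theta\in\mathbb R^p$ is unrestricted.

### 2.2 Estimation method

The candidate fits $\hat\beta_m$ are the least squares estimators with weights $t^{(h)}/e^{(h)}$. Put $\varepsilon^{(h)}=y^{(h)}-X^{(h)}\beta$ and $g^{(h)}=\mathrm E[\varepsilon^{(h)}\mid z]$. In the largest model, the doubly robust and the weighted estimators have the influence functions
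$$
\varphi^{\rm DR}=\sum_hX^{(h)\top}\Big\{\frac{t^{(h)}}{e^{(h)}}(\varepsilon^{(h)}-g^{(h)})+g^{(h)}\Big\},\qquad
\varphi^{\rm IPW}=\varphi^{\rm DR}+\sum_h\Big(\frac{t^{(h)}}{e^{(h)}}-1\Big)X^{(h)\top}g^{(h)}.
$$
If the propensity score is estimated by maximum likelihood, the projection on its score function is subtracted from the last sum. We assume that these standard expansions hold at the reference law, as they do for correctly specified regular parametric nuisance models.

In either case, $\varphi^{\rm IPW}-\varphi^{\rm DR}$ is a function of $z$ and the treatment with conditional mean zero given $z$. It is therefore uncorrelated with $\varphi^{\rm DR}$. Let $\Sigma$ and $\Omega$ be the covariance matrices of the optional components of $\varphi^{\rm DR}$ and $\varphi^{\rm IPW}-\varphi^{\rm DR}$. We assume that $\Sigma$ is nonsingular.

Multiplied by $\sqrt N$, the optional components of the doubly robust and the weighted estimators converge jointly to $x$ and $u$, where
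$$
x=\theta+\xi,\qquad u=x+b,\qquad \xi\sim\mathrm N(0,\Sigma),\quad b\sim\mathrm N(0,\Omega),\quad\xi\perp b. \tag{1}
$$
We call $b$ the *imbalance*. Let $P_m$ be the projection on the first $m$ coordinates. The squared error of model $m$ is
$$
L_m=|P_mu-\theta|^2 .
$$
The error of the common block is omitted, since asymptotically it does not depend on $m$.

A *rule* $\hat m$ is a possibly randomized function of $(x,b)$, and it may use $\Sigma$ and $\Omega$. For a rule $\hat m_N$ in the original model, define the limiting risk as the limit of
$$
\mathrm E\min\Big\{M,\ N\sum_{j=1}^p(\hat\beta_{\hat m_N,j}-\beta_j)^2\Big\}
$$
as $N\to\infty$ and then $M\to\infty$. The following standard reduction is proved in Appendix A.

**Proposition 1.** Every sequence of rules in the original model has a subsequence whose limiting risk is $\mathrm EL_{\hat m}$ for all $\theta$, for a single rule $\hat m$ in (1). Conversely, suppose that the selection probabilities of a rule in (1) are continuous in $(x,b,\Sigma,\Omega)$ at almost every $(x,b)$. Then its plug-in version, with consistent covariance estimators, has limiting risk $\mathrm EL_{\hat m}$.

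From now on we work in (1). The *isotropic case* is $\Sigma=\sigma^2I$, $\Omega=\omega\sigma^2I$ with $\omega>0$. We write $\kappa=\omega+1$ and $\nu=\omega+2$, and we set $\sigma=1$ in all derivations.

## 3. Proposed model selection criteria

### 3.1 Conditional mean squared errors

For $0\le c\le1$, let $L_m^{(c)}=(1-c)\mathrm EL_m+cL_m$. Splitting the sample in the proportions $c$ and $1-c$ decomposes $\xi+b$ as $\sqrt c\,\eta_1+\sqrt{1-c}\,\eta_2$, where $\eta_1$ and $\eta_2$ are independent copies of $\xi+b$. Hence $(L_m^{(c)})_m$ has the same law as $(\mathrm E[L_m\mid\eta_1])_m$, the conditional mean squared errors given the first part. We define the regret by
$$
r_c(\hat m;\theta)=\mathrm EL_{\hat m}-\mathrm E\min_mL_m^{(c)}.
$$
The case $c=0$ compares the rule with the best fixed model, and $c=1$ compares it with the best model for the realized sample.

It is convenient to use the gain $G_m=|\theta|^2-L_m$ and its mean $\bar G_m$ at the given $\theta$. We have
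$$
G_m=|P_m\theta|^2-|P_m(\xi+b)|^2=|P_mx|^2-|P_mb|^2-2\xi^\top P_mu
$$
and
$$
r_c(\hat m;\theta)=O_c-\mathrm EG_{\hat m},\qquad O_c=\mathrm E\max_m\{\bar G_m+c(G_m-\bar G_m)\}.
$$
By convexity and Jensen's inequality, $O_c$ is nondecreasing in $c$.

Call a rule *unconditional* if it uses $(x,b)$ only through $u$. For weighted fits, the limits of $\mathrm{QIC}_w$ and $\mathrm wC_p$ are of this type. So is the rule given by the weighted residual sum of squares with any deterministic penalty.

Consider the prior $\theta\sim\mathrm N(0,\Sigma+\Omega)$, a device from admissibility theory (cf. Kempthorne 1984). Under it, $\theta$ and $\xi+b$ are exchangeable given $u$, so every unconditional rule $\tilde m$ has average gain zero. Put $D_m=\operatorname{tr}(P_m\Omega)-|P_mb|^2$, which equals $\mathrm E[G_m\mid b]$ under this prior. We obtain
$$
\sup_\theta r_1(\tilde m;\theta)\ge\mathrm E\max_mD_m. \tag{2}
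$$
In the isotropic case, the same prior gives, for every $c$,
$$
\sup_\theta r_c(\tilde m;\theta)\ge\kappa\,\mathrm E(\chi_p^2-p)_+\sim\kappa\sqrt{p/\pi}. \tag{3}
$$

To make use of the imbalance, we introduce the criteria
$$
\mathrm cC_p(m)=|x-P_mx|^2+\alpha|P_mb|^2+\gamma\,x^\top P_mb+\operatorname{tr}[P_m\{2\Sigma+(1-\alpha)\Omega\}].
$$
Write $S_m=|x|^2-\mathrm cC_p(m)$. Then $\mathrm ES_m=\bar G_m$ for all $(\alpha,\gamma)$, so all these criteria are unbiased up to a term common to the models. The choice $(-1,-2)$ is equivalent to $\mathrm wC_p$, and $(1,0)$ is conditionally unbiased given $b$.

For $T>0$, the *randomized version* of the criterion selects $m$ with probability $w_m\propto\exp(S_m/T)$. Define
$$
F(S)=T\log\sum_me^{S_m/T},\qquad \mathrm{Ent}(w)=-\sum_mw_m\log w_m,\qquad
\langle\Psi\rangle=\frac1T\sum_{k<m}w_kw_m\Psi_{km}
$$
for any array $\Psi$. For a pair $k<m$, we write $Q=P_m-P_k$ and $d=m-k$. Since $|S_m-S_k|\le-T(\log w_m+\log w_k)$, we have
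$$
\sum_mw_mS_m=F(S)-T\,\mathrm{Ent}(w),\qquad\langle|S_m-S_k|\rangle\le\mathrm{Ent}(w)\le\log(p+1). \tag{4}
$$

We evaluate the effect of selection by Gaussian integration by parts (Stein 1981), as Leung and Barron (2006) did for averaging. Direct calculation gives
$$
G_m-S_m=-2\{\xi^\top P_mu-\operatorname{tr}(P_m\Sigma)\}-\big[b^\top P_m\{(1-\alpha)b-\gamma x\}-(1-\alpha)\operatorname{tr}(P_m\Omega)\big],
$$
and
$$
\nabla_xS_m=P_m(2x-\gamma b),\qquad\nabla_bS_m=-P_m(2\alpha b+\gamma x),\qquad
\nabla w_m=\frac1T\sum_kw_kw_m\nabla(S_m-S_k).
$$
Integrating by parts in $\xi$ and in $b$, and combining the terms $(k,m)$ and $(m,k)$, we obtain
$$
\mathrm E\sum_mw_mG_m=\mathrm EF(S)+\mathrm E\{\langle\Psi\rangle-T\,\mathrm{Ent}(w)\}, \tag{5}
$$
where
$$
\Psi_{km}=-2(2x-\gamma b)^\top Q\Sigma Qu+(2\alpha b+\gamma x)^\top Q\Omega Q\{(1-\alpha)b-\gamma x\}. \tag{6}
$$
In the same way,
$$
\mathrm E\sum_mw_mD_m=\mathrm E\langle(2\alpha b+\gamma x)^\top Q\Omega Qb\rangle. \tag{7}
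$$

We also need the following comparison. If $\gamma=0$, $\alpha>0$ and $\alpha\Omega\succeq c(\Sigma+\Omega)$, then
$$
\mathrm EF(S)\ge\mathrm E\max_mS_m\ge\mathrm E\max_m(\bar G_m+\alpha D_m)\ge O_c. \tag{8}
$$
The middle step is Jensen's inequality given $b$. For the last step, represent $\sqrt\alpha\,b$ in law as $\sqrt c(\xi+b)$ plus an independent centered normal vector, and average over that vector.

### 3.2 Criterion for the realized squared error

Suppose that $\Sigma\preceq I$ and $\Omega\succeq\omega I$, and take $\alpha=1+2/\omega$ and $\gamma=0$. Then (8) holds with $c=1$. Moreover,
$$
S_m-S_k=|Qx|^2-\alpha|Qb|^2+2\operatorname{tr}\{Q(\Omega/\omega-\Sigma)\}\ge|Qx|^2-\alpha|Qb|^2.
$$
It follows from (6) that
$$
-\Psi_{km}\le6|Qx|^2+2|Qb|^2+\frac{4\alpha}\omega b^\top Q\Omega Qb\le\frac{12\alpha}\omega b^\top Q\Omega Qb+6|S_m-S_k|.
$$
Insert this in (5), use (4) and (7), and let $T\to0$. Ties have probability zero, so $\mathrm E\,\mathrm{Ent}(w)\to0$. The minimizer $\hat m$ of $\mathrm cC_p$ therefore satisfies
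$$
r_1(\hat m;\theta)\le\frac6\omega\,\mathrm ED_{\hat m}, \tag{9}
$$
which can be compared directly with (2).

In the isotropic case, $D_m/\omega$ is a random walk with increments $1-\chi_1^2$. Since $\mathrm Ee^{\lambda(1-\chi_1^2)}\le e^{\lambda^2}$ for $\lambda>0$, the maximal inequality for supermartingales gives $\mathrm E\max_m(D_m/\omega-\lambda m)\le1/\lambda$. Optimizing over $\lambda$ yields
$$
\mathrm ED_{\hat m}\le2\omega\sqrt{\mathrm E\hat m} \tag{10}
$$
for any random index $\hat m$.

For a lower bound in the isotropic case, take the prior $\mathrm N(0,\kappa I)$. Then $G_m=u^\top P_mv$ with $v=\theta-\xi-b$, and $u$ and $v$ are independent $\mathrm N(0,2\kappa I)$ vectors. The posterior mean $\mathrm E[v\mid x,b]=2\kappa x/\nu-u$ is also independent of $u$, and its covariance is $2\kappa(\omega/\nu)I$. With independent standard normal vectors $Z$ and $Z'$, put
$$
W=\mathrm E\max_mZ^\top P_mZ'\ge\frac{\mathrm E|Z|}{\sqrt{2\pi}}\ge\frac{\sqrt p}\pi.
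$$
The Bayes regret is $2\kappa(1-\sqrt{\omega/\nu})W\ge(2\kappa/\nu)W\ge W$. For an unconditional rule it is $2\kappa W$. We have proved the following.

**Theorem 1.** Suppose that $\Sigma\preceq\sigma^2I$ and $\Omega\succeq\omega\sigma^2I$ with $\omega>0$. Let $\hat m$ minimize $\mathrm cC_p$ with $\alpha=1+2/\omega$ and $\gamma=0$. Then, for every unconditional rule $\tilde m$,
$$
\sup_\theta r_1(\hat m;\theta)\le\frac6\omega\sup_\theta r_1(\tilde m;\theta).
$$
In the isotropic case,
$$
r_1(\hat m;\theta)\le12\sigma^2\sqrt{\mathrm E\hat m}\le12\sigma^2\sqrt p\qquad\text{for all }\theta.
$$
In that case, the maximum of $r_1$ over $\theta$ is at least $\sigma^2\sqrt p/\pi$ for every rule, and at least $2(1+\omega)\sigma^2\sqrt p/\pi$ for every unconditional rule.

In the isotropic case this criterion is simply $|x-P_mx|^2+(1+2/\omega)|P_mb|^2$, so the penalty consists of the observed imbalance alone. Its regret bound does not involve the variance inflation $1+\omega$ caused by weighting.

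### 3.3 Criterion with bounded regret

Theorem 1 shows that $c=1$ always costs a regret of order $\sqrt p$ in the isotropic case. We now show that a smaller $c$ can cost only a constant. In this subsection and the next, the covariance matrices are isotropic.

The main tool is the following lemma, proved in Appendix B. Only pairs of models with nearly equal scores contribute substantially to $\langle\Psi\rangle$. The lemma shows that a positive mean of $\Psi$ at ties of the mean scores controls the whole sum, without a factor $\log p$.

**Lemma 1.** Let $(Y_j,\psi_j)$, $j=1,\dots,p$, be independent pairs, and put $\mu_j=\mathrm EY_j$. Suppose that, for constants $K\ge1$, $\eta>0$ and $|\ell|\le K$,
$$
\mu_j\ge-K,\qquad\mathrm E\psi_j=\eta+\ell\mu_j.
$$
Suppose also that both $V=Y_j-\mu_j$ and $V=\psi_j-\mathrm E\psi_j$ satisfy
$$
\log\mathrm Ee^{\lambda V}\le K\lambda^2(1+|\mu_j|)\qquad(|\lambda|\le1/K). \tag{11}
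$$
Form the weights $w_m$ from $S_m=\sum_{j\le m}Y_j$, and let $\Psi_{km}=\sum_{k<j\le m}\psi_j$. Then there is $T_0(K,\eta)$ such that, for $T\ge T_0$,
$$
\mathrm E\{\langle\Psi\rangle-T\,\mathrm{Ent}(w)\}\ge-C(K,\eta,T).
$$

In all our applications, $\mu_j=\theta_j^2-\kappa$. Each $V$ is a centered polynomial of degree at most two in at most three standard normal variables, with bounded quadratic coefficients and linear coefficients of order $|\theta_j|$. Separating the linear and quadratic parts by the Cauchy–Schwarz inequality verifies (11), with $K$ independent of $p$ and $\theta$.

Take $0<\alpha<1$ and put
$$
\gamma=\frac{2\alpha}\nu,\qquad a^2=2\omega^2+\frac{4\omega}\nu.
$$
The increments of $S_m$ and of (6) are
$$
Y_j=x_j^2-\alpha b_j^2-\gamma x_jb_j-2-(1-\alpha)\omega,
$$
$$
\psi_j=-2(2x_j-\gamma b_j)(x_j+b_j)+\omega(2\alpha b_j+\gamma x_j)\{(1-\alpha)b_j-\gamma x_j\}.
$$
Using $\mathrm Ex_j^2=\mu_j+\nu$, we find
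$$
\mathrm E\psi_j=\alpha(1-\alpha)a^2-4\nu-(4+\omega\gamma^2)\mu_j, \tag{12}
$$
$$
\operatorname{Var}Y_j=4\omega+6+\alpha^2a^2+(4+\omega\gamma^2)\mu_j. \tag{13}
$$
Suppose that
$$
\alpha(1-\alpha)a^2>4\nu. \tag{14}
$$
Then (5), (12) and Lemma 1 give, for a sufficiently large constant $T$,
$$
\mathrm E\sum_mw_mG_m\ge\mathrm EF(S)-C. \tag{15}
$$

Next we compare $\mathrm EF(S)$ with $O_c$. We interpolate the smoothed maximum, a method used by Chatterjee (2005) and, with Stein kernels, by Nourdin et al. (2014). The process in the definition of $O_c$ has the law of a walk with increments $\mu_j+c\kappa(1-Z_j^2)$, where the $Z_j$ are new independent standard normal variables. For $0\le s\le1$, let $S(s)$ have the increments
$$
Y_j(s)=\mu_j+\sqrt s\,(Y_j-\mu_j)+\sqrt{1-s}\,c\kappa(1-Z_j^2).
$$

Write $Y_j-\mu_j=V_{j1}+V_{j2}$, its linear and centered quadratic parts in the standard normal pair $(\xi_j,b_j/\sqrt\omega)$. With gradients taken in this pair, define
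$$
\Gamma_j=(\nabla Y_j)^\top(\nabla V_{j1}+\tfrac12\nabla V_{j2}).
$$
Integration by parts gives $\mathrm E[(Y_j-\mu_j)f(Y_j)]=\mathrm E[\Gamma_jf'(Y_j)]$ for smooth $f$ with bounded derivative. In particular, $\mathrm E\Gamma_j=\operatorname{Var}Y_j$. The corresponding kernel of $c\kappa(1-Z_j^2)$ is $2c^2\kappa^2Z_j^2$.

The second derivative of $F$ in the $j$-th increment is $T^{-1}\sum_{k<j\le m}w_kw_m$. Hence, for $0<s<1$,
$$
\frac{\mathrm d}{\mathrm ds}\mathrm EF(S(s))=\frac12\,\mathrm E\Big\langle\sum_{k<j\le m}(\Gamma_j-2c^2\kappa^2Z_j^2)\Big\rangle,
$$
where the weights are formed from $S(s)$. Suppose that
$$
2c^2\kappa^2<4\omega+6+\alpha^2a^2. \tag{16}
$$
By (13), Lemma 1 applies uniformly in $s$, and the derivative is at least $-C$. Integrating over $s$ gives
$$
\mathrm EF(S)\ge\mathrm EF(S(0))-C\ge O_c-C. \tag{17}
$$

Condition (14) has a solution exactly when $a^2>16\nu$. This is equivalent to $\omega>\omega_*$, where $\omega_*\approx9.509$ is the unique positive root of
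$$
\omega^3-6\omega^2-30\omega-32=0.
$$
For $\omega\ge\omega_*$, define
$$
\alpha_*=\frac12\Big(1+\sqrt{1-\frac{16\nu}{a^2}}\Big),\qquad c_*(\omega)=\Big\{\frac{4\omega+6+\alpha_*^2a^2}{2(1+\omega)^2}\Big\}^{1/2}. \tag{18}
$$
If $\omega>\omega_*$ and $c<c_*(\omega)$, any $\alpha$ slightly below $\alpha_*$ satisfies both (14) and (16). Combining (15) and (17) proves the next theorem.

**Theorem 2.** In the isotropic case, suppose that $\omega>\omega_*$ and $0\le c<c_*(\omega)$. There are constants $\alpha$, $T_1$ and $C$, depending only on $(\omega,c)$, such that the randomized $\mathrm cC_p$ with $\gamma=2\alpha/(\omega+2)$ and $T=T_1\sigma^2$ satisfies
$$
\mathrm EL_{\hat m}\le\mathrm E\min_{0\le m\le p}\{(1-c)\mathrm EL_m+cL_m\}+C\sigma^2
$$
for every $p$ and every $\theta\in\mathbb R^p$.

In particular, the risk exceeds that of the best fixed model by at most a constant, which (3) rules out for all unconditional rules. Notice that (14) requires $\alpha<1$. The criterion deliberately counts only part of the observed imbalance. Selection still favors well-balanced models, and their uncounted advantage offsets the optimism caused by selection.

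### 3.4 Limit of conditioning

We now show that no rule can improve the constants $\omega_*$ and $c_*(\omega)$. Let
$$
\mathcal R_p(\omega,c)=\inf_{\hat m}\sup_\theta r_c(\hat m;\theta),
$$
which is nonnegative because the oracle has zero loss at $\theta=0$.

For an even positive function $f$ on $\mathbb R$, let $M(s)$ be the value at zero of the convolution $f*\mathrm N(0,s)$. Put
$$
\bar f=f*\mathrm N(0,2\nu^2),\qquad\delta(y)=y+4\nu\frac{\bar f'(y)}{\bar f(y)},\qquad J(y)=\mathrm E(A-|y|)_+,
$$
where $A\sim\mathrm N(0,a^2)$. Note that $J(y)\le a\exp\{-y^2/(2a^2)\}$. Define
$$
B(f)=\frac12\int_{2\nu^2}^{2\kappa^2(1+c^2)}M(s)\,\mathrm ds+4\nu M(2\nu^2)-\int\bar f(y)J(\delta(y))\,\mathrm dy, \tag{19}
$$
where the first integral is oriented. Appendix C identifies (19) as a lower bound for a limiting Bayes regret, which gives the following lemma.

**Lemma 2.** If $f$ is an even positive probability density bounded by a multiple of a normal density, then $\liminf_{p\to\infty}\mathcal R_p/\sqrt p\ge B(f)$.

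We first find a rapidly growing improper $f$ with $B(f)>0$. We then make it proper in finitely many steps, in the spirit of Blyth (1951).

*An improper prior.* Let $f_1(\zeta)=\exp(\rho\zeta^2/2)$, where $\rho=\lambda/(1+2\nu^2\lambda)$ and $\lambda>0$. Then $M(s)=(1-\rho s)^{-1/2}$ for $s<1/\rho=2\nu^2+1/\lambda$, and $M(s)=\infty$ for larger $s$. Moreover,
$$
\bar f_1(y)=M(2\nu^2)e^{\lambda y^2/2},\qquad\delta(y)=(1+4\nu\lambda)y.
$$
The last integral in (19) is therefore finite if
$$
a^2\lambda<(1+4\nu\lambda)^2. \tag{20}
$$

Suppose first that $\omega<\omega_*$. Then $a^2<16\nu$, so (20) holds for every $\lambda\ge0$. Since $M$ is increasing and $2\nu^2-2\kappa^2=4\omega+6<4\nu$, the first two terms of (19) sum to at least $2\nu M(2\nu^2)$. The last integral is $M(2\nu^2)\,O(1/\lambda)$ as $\lambda\to\infty$. Thus $B(f_1)>0$ for large $\lambda$.

Suppose next that $\omega\ge\omega_*$ and $c>c_*(\omega)$. Since $\alpha_*(1-\alpha_*)a^2=4\nu$, equality in (20) first occurs at $\lambda_*=1/(\alpha_*^2a^2)$. By (18), the assumption $c>c_*$ means that $2\kappa^2(1+c^2)>2\nu^2+1/\lambda_*$. For $\lambda$ slightly below $\lambda_*$, the first integral in (19) is then $+\infty$ and the last is finite.

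In both cases we have found $\lambda_1>0$ such that $B(f_1)\in(0,\infty]$ and (20) holds throughout $[0,\lambda_1]$.

*Making the prior proper.* By uniform continuity, there are $\lambda_1>\lambda_2>\dots>\lambda_r$ with $-1/(2\nu^2)<\lambda_r<0$ and
$$
a^2\lambda_j<(1+4\nu\lambda_{j+1})^2\qquad(j<r). \tag{21}
$$
Put $\rho_j=\lambda_j/(1+2\nu^2\lambda_j)$, and define successively
$$
f_{j+1}(\zeta)=f_j(\zeta)\exp\{-(\rho_j-\rho_{j+1})(\zeta^2-R_j)_+/2\}.
$$
By induction, $f_j(\zeta)e^{-\rho_j\zeta^2/2}$ is bounded and nondecreasing in $|\zeta|$.

Let $\hat\zeta(y)$ be the posterior mean of $\zeta$ given an observation $y\sim\mathrm N(\zeta,2\nu^2)$. Since $\hat\zeta=y+2\nu^2\bar f'/\bar f$, we have
$$
\delta(y)=\{\omega y+2\hat\zeta(y)\}/\nu. \tag{22}
$$
For $y>0$, $\hat\zeta(y)$ is the posterior mean of $|\zeta|\tanh\{|\zeta|y/(2\nu^2)\}$, an increasing function of $|\zeta|$. It cannot decrease when the prior is multiplied by a nondecreasing function of $|\zeta|$. Consequently, uniformly in $R_j$,
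$$
|\delta_{j+1}(y)|\ge(1+4\nu\lambda_{j+1})|y|,\qquad\bar f_{j+1}(y)\le\bar f_j(y)\le C_je^{\lambda_jy^2/2}.
$$

Now let $R_j\to\infty$. By (21), dominated convergence applies to the last integral in (19), and monotone convergence applies to the other terms. Hence $B(f_{j+1})\to B(f_j)$, and we can choose $R_1,\dots,R_{r-1}$ in turn so that $B(f_r)>0$. Since $\rho_r<0$ and $B$ is homogeneous of degree one, Lemma 2 applies to the normalized $f_r$. This proves the lower bound.

*The boundary.* Let $\omega=\omega_*$, $\alpha=1/2$ and $c<c_*(\omega_*)$. Inequality (17) still holds, but the constant term in (12) is zero. For $\epsilon>0$ and large $T$, Lemma 1 applied to $\psi_j+\epsilon$ gives
$$
r_c(\hat m;\theta)\le C_\epsilon+\epsilon\,\mathrm E\langle d\rangle.
$$
The array in (7) has increments $\omega(b_j^2+\gamma x_jb_j)$, with mean $\omega^2$. Apply Lemma 1 to these increments minus $\omega^2/2$, and use (7) and (10). This gives
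$$
\tfrac12\omega^2\,\mathrm E\langle d\rangle\le2\omega\sqrt p+C_\epsilon.
$$
Since $\epsilon$ is arbitrary, $\mathcal R_p=o(\sqrt p)$.

Finally, Doob's inequality gives $|O_c-O_{c'}|\le2\kappa\sqrt{2p}\,|c-c'|$. The conclusion $\mathcal R_p=o(\sqrt p)$ therefore extends to $c=c_*(\omega)$ for every $\omega\ge\omega_*$. Together with Theorems 1 and 2, we have proved the main result.

**Theorem 3.** In the isotropic case, fix $\omega>0$ and $c\in[0,1]$. Then $\mathcal R_p(\omega,c)=o(\sqrt p)$ if and only if
$$
\omega^3-6\omega^2-30\omega-32\ge0\qquad\text{and}\qquad c\le c_*(\omega).
$$
If both inequalities are strict, then $\sup_p\mathcal R_p(\omega,c)<\infty$. If the condition fails, then
$$
0<\liminf_{p\to\infty}\frac{\mathcal R_p(\omega,c)}{\sqrt p}\le\limsup_{p\to\infty}\frac{\mathcal R_p(\omega,c)}{\sqrt p}\le12\sigma^2.
$$

The transition is discontinuous. Below $\omega_*$, even the ordinary mean squared error oracle cannot be matched up to $o(\sqrt p)$. At $\omega_*$, one can already match an oracle that conditions on about 64% of the sample.

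### 3.5 Criterion for general covariance matrices

The improvement on the square-root rate does not require isotropy. Suppose that $\Sigma\preceq I$ and $\omega I\preceq\Omega\preceq\Lambda I$. Take $\gamma=0$, $T=1$, and $\alpha$ with $\alpha(1-\alpha)\omega^2>2\nu$. For $\epsilon>0$, (6) gives
$$
\Psi_{km}+(4+\epsilon)(S_m-S_k)\ge V_1+V_2,
$$
where
$$
V_1=\epsilon|Qx|^2-4x^\top Q\Sigma Qb,
$$
$$
V_2=\{2\alpha(1-\alpha)\omega-(4+\epsilon)\alpha\}|Qb|^2-(4+\epsilon)\operatorname{tr}[Q\{2\Sigma+(1-\alpha)\Omega\}].
$$

Given $x$, the variable $V_1$ is normal with mean $\epsilon|Qx|^2$ and variance at most $16\Lambda|Qx|^2$. The variable $V_2$ is a constant plus a normal quadratic form of rank at most $d$ with bounded eigenvalues. For small $\epsilon$, its mean satisfies
$$
\mathrm EV_2\ge\{2\alpha(1-\alpha)\omega-(4+\epsilon)\nu/\omega\}\operatorname{tr}(Q\Omega)\ge\eta d
$$
with $\eta>0$. Hence $\mathrm Ee^{-2\lambda V_i}\le1$ for $i=1,2$ and a small constant $\lambda>0$, and so $\mathrm Ee^{-\lambda(V_1+V_2)}\le1$.

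A union bound over the pairs $(k,m)$ gives $\mathrm E\max_{k<m}(-V_1-V_2)_+\le C\log(p+1)$. By (4), it follows that $\mathrm E\langle\Psi\rangle\ge-C\log(p+1)$. Since (8) holds for $c\le\alpha\omega/\kappa$, identity (5) yields the following.

**Theorem 4.** Suppose that $\Sigma\preceq\sigma^2I$ and $\omega\sigma^2I\preceq\Omega\preceq\Lambda\sigma^2I$. Let $\alpha(1-\alpha)\omega^2>2(\omega+2)$ and $0\le c\le\alpha\omega/(1+\omega)$. Then the randomized $\mathrm cC_p$ with $\gamma=0$ and $T=\sigma^2$ satisfies
$$
\sup_\theta r_c(\hat m;\theta)\le C(\omega,\Lambda,\alpha)\,\sigma^2\log(p+1).
$$

Such an $\alpha$ exists whenever $\omega>4+4\sqrt2\approx9.657$. By Theorem 3, this constant cannot be lowered below $\omega_*\approx9.509$.

## 4. Examples

Suppose that, at the reference law, $\varepsilon^{(h)}=g(z)+\epsilon$ for all $h$, where $\mathrm Eg=0$, $\mathrm E[\epsilon\mid z]=0$ and $\mathrm E[\epsilon^2\mid z]=\sigma_\epsilon^2$. Let the propensity score be known. The formulas of Section 2.2 give two isotropic settings.

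First, consider the polynomial dose–response model with $e^{(h)}=1/H$ and an intercept in every candidate. Then $\Sigma=H\sigma_\epsilon^2I$ and $\Omega=H\,\mathrm E[g^2]I$. Thus $\omega/(1+\omega)$ is the share of the within-dose outcome variance explained by the covariates.

Second, consider two treatments with a nonconstant propensity score $e$. Let the optional regressors be $\pm\phi_j(v)/\sqrt2$, with opposite signs in the two arms. Here the $\phi_j$ are centered orthonormal functions of an effect modifier $v$ that is independent of $(e,g)$. Then
$$
\Sigma=\frac12\,\mathrm E\Big[\frac{\sigma_\epsilon^2}{e(1-e)}\Big]I,\qquad\Omega=\frac12\,\mathrm E\Big[\frac{g^2}{e(1-e)}\Big]I.
$$

The table gives values of (18). For large $\omega$, $c_*(\omega)=1-2/\omega+O(\omega^{-2})$.

| $\omega$ | $\omega/(1+\omega)$ | $\alpha_*$ | $c_*(\omega)$ |
|---|---|---|---|
| $\omega_*$ | 0.905 | 0.500 | 0.639 |
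| 12 | 0.923 | 0.741 | 0.795 |
| 20 | 0.952 | 0.875 | 0.892 |
| 50 | 0.980 | 0.957 | 0.959 |

## 5. Discussion

### 5.1 Scope of the results

We have treated selection among given weighted fits. An analyst who is free to report the doubly robust fits obtains a smaller variance by doing so. For those fits $b=0$ in the limit, so every rule is unconditional, and in the isotropic case the square-root regret in (3) cannot be avoided.

Theorems 1, 2 and 4 hold for every $p$ in experiment (1). Their transfer to the original model lets $N\to\infty$ with $p$ fixed, and we have not treated joint growth of $p$ and $N$. We have also not determined the exact boundary for general covariance matrices, or whether the regret is bounded on the boundary itself.

### 5.2 Application to sample splitting

Experiment (1) also arises exactly in normal regression with known variance and a replicated orthogonal design. Fit the nested models on a fraction $1/(1+\omega)$ of the replicates, and allow all the data to be used for selection. Then $u$ is the estimator from the training part and $x$ is the estimator from the whole sample. By Theorem 3, the best fixed training-sample fit can be matched up to $o(\sqrt p)$ exactly when the training fraction is at most $1/(1+\omega_*)\approx0.095$.

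## Appendix

### A. Proof of Proposition 1

Split the optional components of $\varphi^{\rm DR}$ as $\varphi_1+\varphi_2$, where $\varphi_1$ comes from $\sum_hX^{(h)\top}g^{(h)}$. Then $\varphi_1$ is a centered function of $z$, and $\varphi_2$ has conditional mean zero given $z$ and the treatment. The local law of one unit has the density
$$
(1+N^{-1/2}\theta^\top\Sigma^{-1}\varphi_1)(1+N^{-1/2}\theta^\top\Sigma^{-1}\varphi_2)
$$
relative to the reference law. By boundedness this is a density for large $N$, and it leaves the propensity score unchanged. Differentiating the weighted normal equations along this path gives $\sqrt N(\beta_1,\dots,\beta_p)\to\theta$.

Let $x_N$ and $b_N$ be the sample versions of $x$ and $b$. Under the reference law, the log likelihood ratio is
$$
\theta^\top\Sigma^{-1}x_N-\tfrac12\theta^\top\Sigma^{-1}\theta+o_{\rm P}(1).
$$
By tightness, $(\hat m_N,x_N,b_N)$ converges in law along a subsequence. Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) gives convergence under every $\theta$, to the same limit tilted by $\exp(\theta^\top\Sigma^{-1}x-\theta^\top\Sigma^{-1}\theta/2)$. The tilt depends only on $x$. Thus $(x,b)$ follows (1), and the conditional law of $\hat m$ given $(x,b)$ does not depend on $\theta$.

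Each $\hat\beta_m$ is the projection of $\hat\beta_p$ in the metric of the weighted Gram matrix, which tends to $I$. The losses therefore converge jointly to $(L_m)_m$, and the first assertion follows. The second follows in the same way from the continuous mapping theorem. ∎

### B. Proof of Lemma 1

Fix $k<m$, and put $\mathcal I=\{k+1,\dots,m\}$ and $n=\sum_{j\in\mathcal I}(1+|\mu_j|)$. Since $\mu_j\ge-K$,
$$
d\le n\le(1+2K)d+\sum_{j\in\mathcal I}\mu_j.
$$
With $\epsilon=\eta/(2+4K)$, it follows that
$$
\mathrm E\{\Psi_{km}+(\epsilon-\ell)(S_m-S_k)\}=\eta d+\epsilon\sum_{j\in\mathcal I}\mu_j\ge\frac{\eta d}2+\epsilon n.
$$
Define the deficit
$$
Z_{km}=\{\eta d/2-\Psi_{km}-(\epsilon-\ell)(S_m-S_k)\}_+.
$$
Then $Z_{km}\le(V-\epsilon n)_+$, where $V$ is the centered version of $-\Psi_{km}-(\epsilon-\ell)(S_m-S_k)$. By (11), independence and the Cauchy–Schwarz inequality, $\log\mathrm Ee^{\lambda V}\le C\lambda^2n$ for small $\lambda$. Using $y_+^2\le2\lambda^{-2}e^{\lambda y}$ with a small fixed $\lambda$, we obtain
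$$
(\mathrm EZ_{km}^2)^{1/2}\le Ce^{-2c_1n}, \tag{23}
$$
where $C$ and $c_1>0$ depend only on $(K,\eta)$.

The deficit is correlated with the weights, and we control this dependence as follows. Let $w^\circ$ be the weights obtained by replacing $Y_j$ with $\mu_j$ for all $j\in\mathcal I$. They are independent of the pairs indexed by $\mathcal I$. Put $\Delta=\sum_{j\in\mathcal I}|Y_j-\mu_j|$. The replacement changes every difference of scores by at most $\Delta$, so
$$
e^{-\Delta/T}w_m^\circ\le w_m\le e^{\Delta/T}w_m^\circ.
$$
By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathrm E[w_mZ_{km}]\le\mathrm E[w_m]\,\frac{\mathrm E[Z_{km}e^{\Delta/T}]}{\mathrm Ee^{-\Delta/T}}\le\mathrm E[w_m]\,(\mathrm EZ_{km}^2)^{1/2}\,\mathrm Ee^{2\Delta/T}.
$$
Condition (11) gives $\mathrm Ee^{|Y_j-\mu_j|/K}\le2e^{(1+|\mu_j|)/K}$. For $T\ge2K$, Jensen's inequality then gives $\mathrm Ee^{2\Delta/T}\le\exp\{2(K+1)n/T\}$. Take $T_0=\max\{2K,\,2(K+1)/c_1\}$. For $T\ge T_0$, (23) yields
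$$
\mathrm E\langle Z\rangle\le\frac CT\sum_m\mathrm E[w_m]\sum_{d\ge1}e^{-c_1d}\le C. \tag{24}
$$

By the definition of $Z_{km}$ and (4),
$$
\langle\Psi\rangle-T\,\mathrm{Ent}(w)\ge\frac\eta2\langle d\rangle-(\epsilon+K+T)\,\mathrm{Ent}(w)-\langle Z\rangle. \tag{25}
$$
For each $k$ and each $\lambda>0$, nonnegativity of the Kullback–Leibler divergence gives
$$
\mathrm{Ent}(w)\le\lambda\sum_mw_m|m-k|+\log\sum_{i\in\mathbb Z}e^{-\lambda|i|}.
$$
Averaging over $k$ with the weights $w_k$ gives $\mathrm{Ent}(w)\le2\lambda T\langle d\rangle+C(\lambda)$. For small $\lambda$, the first term on the right of (25) absorbs the entropy up to a constant. Together with (24), this proves the lemma. ∎

### C. Proof of Lemma 2

*The prior.* Let $l=\lceil p^{2/3}\rceil$ and $q=p-l-1$. Set the first $l$ coordinates of $\theta$ to zero and the last to $\sqrt{\kappa l}$. For the middle $q$ coordinates, marked by a prime, draw
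$$
\zeta\sim f,\qquad\tau=|\kappa+\zeta/\sqrt q|,\qquad\theta'\mid\zeta\sim\mathrm N(0,\tau I_q).
$$
Expectations below include this prior. Put $G'=|\theta'|^2-|\xi'+b'|^2$ and $\bar G'=|\theta'|^2-\kappa q$. Then $\bar G_p=\bar G'-\kappa$ and $\mathrm E|G_p-G'|=O(p^{1/3})$.

*Reduction to two models.* For $m\le l$ we have $G_m\le0$. For $l<m<p$, the gain is $-\kappa l$ plus a fluctuation. By Doob's inequality and $|\tau-\kappa|\le|\zeta|/\sqrt q$, the maximum of this fluctuation has second moment $O(p)$. Since $(y-\kappa l)_+\le y^2/(4\kappa l)$, we get $\mathrm E\max_{m<p}G_m=O(p^{1/3})$. The outer coordinates are independent of the middle block, so every rule satisfies
$$
\mathrm EG_{\hat m}\le\mathrm E\big(\mathrm E[G'\mid x',b']\big)_++o(\sqrt p). \tag{26}
$$

*The gain of the rule.* The normal posterior formula gives
$$
\mathrm E[G'\mid\zeta,x',b']=\frac{\tau-1}{\tau+1}|x'|^2-\frac2{\tau+1}x'^\top b'-|b'|^2.
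$$
Define
$$
U_q=\frac{|x'|^2-\nu q}{\sqrt q},\qquad A_q=-\frac{|b'|^2-\omega q+2x'^\top b'/\nu}{\sqrt q}.
$$
Since $(\tau-1)/(\tau+1)=\omega/\nu+2(\tau-\kappa)/\{\nu(\tau+1)\}$, we have
$$
q^{-1/2}\,\mathrm E[G'\mid\zeta,x',b']=\frac{\omega U_q+2\zeta}\nu+A_q+o(1)\qquad\text{in }L^1. \tag{27}
$$
By the central limit theorem, $(\zeta,U_q,A_q)$ converges in law to $(\zeta,U,A)$. Here $U\mid\zeta\sim\mathrm N(\zeta,2\nu^2)$, and $A\sim\mathrm N(0,a^2)$ is independent of $(\zeta,U)$.

The statistic $U_q$ is sufficient for $\zeta$. Given $\zeta$, it is an affine function of a $\chi_q^2$ variable, so its density converges in $L^1$ to that of $\mathrm N(\zeta,2\nu^2)$. The integrals of this density against $f(\zeta)$ and $\zeta f(\zeta)$ then converge in $L^1$ as well. Hence $\mathrm E[\zeta\mid x',b']-\hat\zeta(U_q)\to0$ in probability.

The variables $\zeta$, $U_q$ and $A_q$ have bounded second moments, which gives uniform integrability. By (22), (26) and (27), uniformly over rules,
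$$
\limsup_{p\to\infty}p^{-1/2}\,\mathrm EG_{\hat m}\le\mathrm E\{\delta(U)+A\}_+=\mathrm E\,\delta(U)_++\mathrm EJ(\delta(U)).
$$
By (22), $\delta(y)$ has the sign of $y$. Therefore
$$
\mathrm E\,\delta(U)_+=\int_0^\infty(y\bar f+4\nu\bar f')\,\mathrm dy=\mathrm EU_+-4\nu M(2\nu^2).
$$

*The gain of the oracle.* Using only the models $0$ and $p$, the oracle has average gain at least $\mathrm E\{\bar G'+c(G'-\bar G')\}_+-o(\sqrt p)$. The variable $\bar G'/\sqrt q$ converges in law to $\zeta+\mathrm N(0,2\kappa^2)$. The variable $(G'-\bar G')/\sqrt q$ is independent of it and converges to $\mathrm N(0,2\kappa^2)$. With $Z$ standard normal and independent of $\zeta$, Fatou's lemma gives
$$
\liminf_{p\to\infty}p^{-1/2}\,\mathrm EO_c\ge\mathrm E\big\{\zeta+\sqrt{2\kappa^2(1+c^2)}\,Z\big\}_+.
$$
The derivative of $\mathrm E(\zeta+\sqrt sZ)_+$ in $s$ is $M(s)/2$, so the right side equals
$$
\mathrm EU_++\frac12\int_{2\nu^2}^{2\kappa^2(1+c^2)}M(s)\,\mathrm ds.
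$$
Subtracting the gain of the rule gives $B(f)$. Since the maximum regret is at least the Bayes regret, the lemma follows. ∎

## References

Baba, T. and Ninomiya, Y. (2016). $C_p$ criterion for semiparametric approach in causal inference. arXiv preprint.

Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. ICML*.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

Cauchois, M., Ali, A. and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

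Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv preprint.

Chernousova, E., Golubev, Y. and Krymova, E. (2013). Ordered smoothers with exponential weighting. *Electron. J. Statist.* 7.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *J. Amer. Statist. Assoc.* 98.

Efron, B. (1986). How biased is the apparent error rate of a prediction rule? *J. Amer. Statist. Assoc.* 81.

Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. R. Statist. Soc.* B 54.

Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* 71.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

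Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124.

Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. *Statist. Med.* 32.

Robins, J. M., Hernán, M. A. and Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

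van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
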